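\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hlam}{\hat\lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Constraint Identification and Stochastic Approximation\\ for Degenerate Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe a sequential quadratic programming method for problems with bounded variables whose objective, and possibly some constraints, can only be sampled. It takes one sample per iteration, needs no second derivatives, and keeps one running average of the data. Suppose that its step parameter is small enough and that it approaches a solution satisfying the Mangasarian--Fromovitz condition and a second-order condition for every multiplier. (On convex programs, such a solution is approached from any start.) Then it almost surely identifies the strongly and weakly active constraints in finite time. Under a strong second-order condition and a variance condition on the sampled constraints, its error has the same limit law as that of the full sample-average problem. Neither strict complementarity nor linear independence is assumed. If, in addition, convergence is almost sure, the constraints are exact, and the noise covariance is nonsingular, the method is locally asymptotically minimax for the KKT residual. For the penalized objective gap it is then within a factor of two of minimax, and exactly minimax if the multiplier is unique or the constraints are affine.
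\end{abstract}

\section{Introduction}

We study the nonlinear program
\begin{equation}\label{nlp}
\min_z\ \phi(z)\quad\text{subject to } g(z)\le 0,
\end{equation}
in which $\phi:\R^n\to\R$ and some components of $g:\R^n\to\R^m$ can be evaluated only with random error. With $\cL(z,\lambda)=\phi(z)+\lambda^Tg(z)$, a point $z^*$ is a Karush--Kuhn--Tucker (KKT) point if its multiplier set
\[
\Lambda=\{\lambda\ge0 \mid \cL_z(z^*,\lambda)=0,\ g(z^*)\le0,\ \lambda^Tg(z^*)=0\}
\]
is nonempty. The active set $\cB=\{i\mid g_i(z^*)=0\}$ has two parts. The \emph{strongly active} set $\cB_+$ contains the indices at which some $\lambda\in\Lambda$ is positive, and the \emph{weakly active} set is $\cB_0=\cB\setminus\cB_+$. The solution is \emph{degenerate} if $\cB_0\ne\emptyset$ or if the active gradients are linearly dependent.

For exact data, Wright~\cite{Wri03} showed how to tell $\cB_+$ from $\cB_0$, with the aim of keeping the superlinear rate of sequential quadratic programming (SQP) at degenerate solutions. We ask the corresponding question for sampled data. Here the benchmark is the sample-average problem, which stores all $k$ samples and solves \eqref{nlp} with each expectation replaced by an average. Shapiro~\cite{Sha88,Sha93} developed the sensitivity theory that gives its limit law, which at a degenerate solution is usually not Gaussian. Can a first-order method that uses each sample once attain that law?

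For unconstrained problems, averaging the stochastic gradient iterates does so~\cite{PolJ92,Rup88}. Duchi and Ruan~\cite{DucR21} found the local minimax bound for problems with known constraints and gave online methods that attain it. Davis, Drusvyatskiy, and Jiang~\cite{DavDJ24} proved that averaged projected stochastic gradient attains it, and Gao et al.~\cite{Gao25} obtained a primal-dual result for stochastic SQP. These Gaussian limit theorems rely on strict complementarity, and on independent or affine active constraints. The restriction is a real one. For $\min\{z^2/2\mid z\ge0\}$ with additive gradient noise and steps $k^{-a}$, $1/2<a<1$, the projected iterates fluctuate at the scale $k^{-a/2}$ on one side of the solution (see \cite{BucK02}), so averaging cannot bring the error down to $k^{-1/2}$.

Two other works are close to ours. Khamaru~\cite{Kha24} gave instance-dependent bounds, up to constant and logarithmic factors, for a variance-reduced method on a known convex set; that method evaluates samples at more than one point. Curtis, Robinson, and Zebiane~\cite{CurRZ25} showed how to identify $\cB$ from noisy data, given a sufficiently accurate point and sufficiently small noise.

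In the first part of the paper we answer the question affirmatively. Under the conditions on $z^*$ used in \cite{Wri03}, and for a small enough step parameter, our method converges to $z^*$ whenever $z^*$ is a limit point, and it identifies $\cB_+$ and $\cB_0$ (Theorems~\ref{th:conv} and~\ref{th:id}). Under a strong second-order condition and a variance condition on the sampled constraints, it attains the sample-average law (Theorem~\ref{th:law}). For a strongly convex objective, a similar result holds over an arbitrary compact convex set, with no assumption on its geometry (Theorem~\ref{th:prox}). In the second part, for exact constraints, we prove lower bounds that apply to all estimators, online or not, and compare the method with them (Theorem~\ref{th:opt}).

Several ingredients are borrowed. The subproblem is that of Pshenichny~\cite{Psh94}. Sampling at an extrapolated point, so that averaged data describe the current iterate, goes back to Bather~\cite{Bat89} and reappears in \cite{Arn19,CutM20}. The identification test adapts those of \cite{FacFK98,Wri03}, and the perturbations in the lower bound follow \cite{DucR21}. The main new difficulty is that the solution of a degenerate subproblem need not be Lipschitz in its data. Lemmas~\ref{lem:robust} and~\ref{lem:blow} give one-sided estimates that replace this property.

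All results are asymptotic. The variables must be bounded, and samples may be requested at infeasible points. For nonconvex problems, the conclusions of the first part hold on the event that the iterates approach $z^*$.

\section{Assumptions, Notation, and Preliminaries}\label{sec:ass}

The columns of $\nabla g(z)$ are the constraint gradients. Let $J\subset\{1,\dots,m\}$ index the sampled constraints; the others are known exactly. The sampled quantities are
\[
F(z)=\big(\nabla\phi(z),\,g_J(z),\,\nabla g_J(z)\big).
\]
We write an error in $F$ as $\omega=(p,b,E)$, where $b\in\R^m$ and $E\in\R^{n\times m}$ are padded with zeros outside $J$. Norms are Euclidean unless marked, and $C$ is a constant that may change from line to line.

\begin{assumption}\label{as:data}
The functions $\phi$ and $g$ have locally Lipschitz second derivatives on $\R^n$. Some of the exact constraints are affine and define a nonempty bounded polyhedron $\cP$, of diameter $D$. The $k$th sample, requested at $y$, is $F(y)+\xi(y,X_k)$, where $\xi$ is measurable and the $X_k$ are independent with common law $P$. We have $\Ex\,\xi(y,X)=0$, and $\Ex\|\xi(y,X)\|^2$ is bounded on bounded sets.
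\end{assumption}

At a KKT point $z^*$, put $G=\nabla g(z^*)$, $H_\lambda=\cL_{zz}(z^*,\lambda)$, and $H_\lambda[v]=v^TH_\lambda v$. By convexity of $\Lambda$, some multiplier has support $\cB_+$. Hence the critical cone has the two descriptions
\[
K=\{v\mid G_{\cB}^Tv\le0,\ \nabla\phi(z^*)^Tv\le0\}=\{v\mid G_{\cB_+}^Tv=0,\ G_{\cB_0}^Tv\le0\}.
\]
By the Goldman--Tucker theorem, some $v\in K$ has $G_{\cB_0}^Tv<0$. Therefore
\[
K-K=T:=\{v\mid G_{\cB_+}^Tv=0\}.
\]

Parts (a) and (b) of the next assumption are the conditions of \cite{Wri03}. Part (d) concerns the step parameter $\gamma>0$ of the algorithm.

\begin{assumption}\label{as:sol}
The point $z^*$ is a KKT point, and the following hold.
\begin{itemize}
\item[(a)] (Mangasarian--Fromovitz condition.) Some $\bar y$ satisfies $G_{\cB}^T\bar y<0$.
\item[(b)] There is $\sigma>0$ with $H_\lambda[v]\ge\sigma\|v\|^2$ for all $\lambda\in\Lambda$ and $v\in K$.
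\item[(c)] $\Ex\|\xi(y,X)-\xi(z^*,X)\|^2\to0$ as $y\to z^*$.
\item[(d)] With $L=\max\{\sigma,\max_{\lambda\in\Lambda}\|H_\lambda\|\}$, either $\gamma\le\sigma/(2L^2)$, or $\gamma\le1/L$ and every $H_\lambda$, $\lambda\in\Lambda$, is positive semidefinite.
\end{itemize}
\end{assumption}

Under (a) and (b), $\Lambda$ is a polytope, and $z^*$ is a strict local minimizer and an isolated KKT point~\cite{Rob82}. Let $\Sigma$ be the covariance of $\xi(z^*,X)$, and define
\[
\zeta_k=k^{-1/2}\sum_{i=1}^k\xi(z^*,X_i),\qquad Z=(Z_p,Z_b,Z_E)\sim N(0,\Sigma).
\]
The last assumption is not used before Section~\ref{sec:law}.

\begin{assumption}\label{as:strong}\
\begin{itemize}
\item[(a)] For each $\lambda\in\Lambda$, we have $H_\lambda[v]\ge\sigma\|v\|^2$ whenever $G_i^Tv=0$ for all $i\in\supp\lambda$. If $J=\emptyset$, this is required only for $v\in T$.
\item[(b)] If $\lambda,\lambda'\in\Lambda$ and $\lambda_J\ne\lambda_J'$, then $(\lambda-\lambda')^TZ_b$ has positive variance.
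\end{itemize}
\end{assumption}

Part (a) holds if $\phi$ is $\sigma$-strongly convex and the $g_i$ are convex. Part (b) holds if $J=\emptyset$ or if the sampled constraint values have nonsingular covariance. Both parts allow weakly active constraints and nonunique multipliers.

We use Hoffman's lemma~\cite{Hof52} several times. It says that the distance to the solution set of a consistent linear system is at most a constant, depending only on the matrix, times the violation. The restriction on $\gamma$ enters through the following inequality.

\begin{lemma}\label{lem:elem}
Under Assumption~\ref{as:sol} there is $\kappa>0$ with the following property. If $H,H'\in\{H_\lambda\mid\lambda\in\Lambda\}$ and $\min(H[x],H'[x])\ge\sigma\|x\|^2$, then for all $d$,
\begin{equation}\label{elem}
-\|d\|^2+\tfrac{\gamma}{2}\big(H'[d]-H'[x]-H[x-d]\big)\le-2\kappa\big(\|x-d\|^2+\|d\|^2\big).
\end{equation}
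\end{lemma}
\begin{proof}
It suffices to bound the left side by $-\frac14\|d\|^2-\frac{\gamma\sigma}{2}\|x\|^2$. In the semidefinite case, drop $H[x-d]$ and use $\gamma L\le1$. In the other case the left side is at most
\[
-(1-\gamma L)\|d\|^2-\gamma\sigma\|x\|^2+\gamma L\|x\|\|d\|.
\]
Here $\gamma L\le\frac12$, and the last term is at most $\frac14\|d\|^2+\gamma^2L^2\|x\|^2$, where $\gamma^2L^2\le\gamma\sigma/2$.
\end{proof}

\section{SQP with Averaged Data}

\subsection{The Algorithm}

For $z\in\cP$ and an error $\omega=(p,b,E)$, set $q=\nabla\phi(z)+p$, $c=g(z)+b$, and $A=\nabla g(z)+E$. Our subproblem is
\[
\mathrm{QP}(z,\omega):\qquad\min_d\ q^Td+\frac{\|d\|^2}{2\gamma}\quad\text{subject to } c+A^Td\le0.
\]
Its solution $d$ and multipliers $\lambda$ are characterized by
\begin{equation}\label{qpkkt}
q+d/\gamma+A\lambda=0,\qquad s:=c+A^Td\le0,\qquad\lambda\ge0,\qquad\lambda^Ts=0.
\end{equation}
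Every feasible $d$ has $z+d\in\cP$, so $\|d\|\le D$. Fix exponents $r$ and $a$ with
\[
r>\tfrac14,\qquad r+\tfrac12<a<1,
\]
for example $r=1/3$ and $a=7/8$, and put $\alpha_k=k^{-a}$.

\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>\textbf{Algorithm aSQP}\\
\>given $\gamma>0$ and $z_1\in\cP$, set $y_1=z_1$ and let $\bar F_1$ be the sample at $y_1$;\\
\>\textbf{for} $k=1,2,\dots$\\
\>\>form $(q_k,c_k,A_k)$ from $\bar F_k$ and the exact constraints at $z_k$;\\
\>\>solve \eqref{qpkkt} for $d_k$ and the least-norm $\lambda_k$ (both are zero if there is no solution);\\
\>\>$z_{k+1}=z_k+\alpha_kd_k$;\\
\>\>$\theta_k=\min\big\{1,\ \max\{1/(k+1),\ k^{r-a}\|d_k\|\}\big\}$;\\
\>\>$y_{k+1}=z_k+\alpha_kd_k/\theta_k$;\\
\>\>$\bar F_{k+1}=(1-\theta_k)\bar F_k+\theta_k\cdot(\text{sample at }y_{k+1})$;\\
\>\textbf{end(for)}
\end{tabbing}

The iterates stay in $\cP$, and iteration $k$ solves $\mathrm{QP}(z_k,\omega_k)$ with $\omega_k=\bar F_k-F(z_k)$. The sampling point is chosen so that
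\begin{equation}\label{same}
z_{k+1}=(1-\theta_k)z_k+\theta_ky_{k+1},\qquad\|y_{k+1}-z_k\|\le\max(1,D)\,k^{-r}.
\end{equation}
Thus points and data are averaged with the same weights. Old samples are discounted while the steps are long, and we shall see that the discounting stops after finitely many iterations.

\subsection{The Error in the Averaged Data}

Write $\xi_k=\xi(y_k,X_k)$, and define $N_1=\xi_1$ and $N_{k+1}=(1-\theta_k)N_k+\theta_k\xi_{k+1}$.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{as:data}, $\omega_k=N_k+O(k^{-2r})$. For each $\nu\in(0,\frac12)$, we have $\omega_k=O(k^{-\nu})$ almost surely on the event $\sum_kk^{2\nu}\theta_k^2<\infty$.
\end{lemma}
\begin{proof}
Expand $F$ about $z_{k+1}$. By \eqref{same} the linear terms cancel, and
\[
\|(1-\theta_k)F(z_k)+\theta_kF(y_{k+1})-F(z_{k+1})\|\le C\theta_k\|y_{k+1}-z_k\|^2\le C_1\theta_kk^{-2r}.
\]
So $\beta_k=\|\omega_k-N_k\|$ satisfies $\beta_1=0$ and $\beta_{k+1}\le(1-\theta_k)\beta_k+C_1\theta_kk^{-2r}$. Since $r<\frac12$, the number $c_r=2(1-2^{-2r})$ is less than $1$, and concavity gives $1-c_rx\le(1-x)^{2r}$ on $[0,\frac12]$. Put $C_2=C_1/(1-c_r)$. If $\beta_k\le C_2k^{-2r}$, then
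\[
\beta_{k+1}\le C_2k^{-2r}(1-c_r\theta_k)\le C_2k^{-2r}\Big(1-\frac{c_r}{k+1}\Big)\le C_2(k+1)^{-2r}.
\]
This proves the first claim.

Both $\theta_k$ and $y_{k+1}$ are functions of $X_1,\dots,X_k$, and $1-\theta_k\le k/(k+1)$. Hence $W_k=k^{2\nu}\|N_k\|^2$ satisfies
\[
\Ex[W_{k+1}\mid X_1,\dots,X_k]\le W_k+Ck^{2\nu}\theta_k^2 .
\]
By Theorem~\ref{th:prob}(a), $W_k$ is almost surely bounded on the stated event. The second claim follows because $2r>\frac12$.
\end{proof}

Let $\Delta=a-r-\frac12\in(0,\frac14)$. Since $\|d_k\|\le D$, we have $\theta_k=O(k^{-1/2-\Delta})$, and so
\begin{equation}\label{crude}
\omega_k=O(k^{-\nu})\quad\text{almost surely, for every }\nu<\Delta.
\end{equation}

\subsection{The Subproblem near a Degenerate Solution}

Call $\bar z\in\cP$ \emph{regular} if $g(\bar z)+\nabla g(\bar z)^T\bar d<0$ for some $\bar d$. Under Assumption~\ref{as:sol}, $z^*$ is regular, with $\bar d$ a small multiple of $\bar y$.

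\begin{lemma}\label{lem:feas}
Let Assumption~\ref{as:data} hold and let $\bar z$ be regular. For $z\in\cP$ near $\bar z$ and $\omega$ near $0$, $\mathrm{QP}(z,\omega)$ is feasible and its multipliers are uniformly bounded.
\end{lemma}
\begin{proof}
For such $(z,\omega)$, all components of $c+A^T\bar d$ are at most a fixed $-\epsilon<0$. By \eqref{qpkkt},
\[
\epsilon\|\lambda\|_1\le-\lambda^T(c+A^T\bar d)=\lambda^TA^T(d-\bar d)=-(q+d/\gamma)^T(d-\bar d)\le C.\qedhere
\]
\end{proof}

The next lemma shows that the step points toward $z^*$ until the distance is of order $\|\omega\|$, whichever multiplier the error selects.

\begin{lemma}\label{lem:robust}
Under Assumptions~\ref{as:data} and~\ref{as:sol} there are $\delta,C>0$ with the following property. Let $z=z^*+u\in\cP$, with $\|u\|\le\delta$ and $\|\omega\|\le\delta$. Then \eqref{qpkkt} is solvable, and for each solution $(d,\lambda)$ there is $\hlam\in\Lambda$ with $\supp\hlam\subset\supp\lambda\subset\cB$ such that
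\begin{align}
u^Td&\le-\kappa\|u\|^2+C\|\omega\|^2,\label{inward}\\
\|d\|+\|\lambda-\hlam\|&\le C(\|u\|+\|\omega\|).\label{size}
\end{align}
Moreover, with $e=\|u\|+\|\omega\|+\|d\|$ and $w=u+d$,
\begin{align}
s_{\cB}&=G_{\cB}^Tw+b_{\cB}+O(e^2),\label{exp1}\\
d/\gamma+H_{\hlam}u+p+E\hlam+G(\lambda-\hlam)&=O(e^2).\label{exp2}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:feas} gives solvability and boundedness. As $(u,\omega)\to0$, every limit point of $(d,\lambda)$ solves \eqref{qpkkt} for $\mathrm{QP}(z^*,0)$, and so lies in $\{0\}\times\Lambda$. For small $\delta$, therefore, $e$ is as small as we wish, the set $I=\supp\lambda$ lies in $\cB$, and $I$ contains the support of some element of $\Lambda$.

By \eqref{qpkkt}, $\nabla\phi(z^*)+G\lambda=O(e)$. There are finitely many possible sets $I$, so Hoffman's lemma gives $\hlam\in\Lambda$, supported in $I$, with $\lambda-\hlam=O(e)$. Taylor expansion gives \eqref{exp1}. It also gives \eqref{exp2}, when applied to the identity
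\[
q+A\lambda=\cL_z(z,\hlam)+p+E\hlam+A(\lambda-\hlam).
\]

Put $\epsilon=\|\omega\|+e^2$. Since $s\le0$ and $s_I=0$, \eqref{exp1} shows that $G_i^Tw\le C\epsilon$ for $i\in\cB$ and that $G_I^Tw=O(\epsilon)$. In particular, $\nabla\phi(z^*)^Tw=-\hlam^TG^Tw=O(\epsilon)$. By Hoffman's lemma there is $x\in K$ with $x-w=O(\epsilon)$.

Now multiply \eqref{exp2} by $w$. Because $\lambda-\hlam$ is supported in $I$, we obtain $w^Td=-\gamma u^TH_{\hlam}w+O(e\epsilon)$. Since $u=x-d+O(\epsilon)$,
\[
u^Td=-\|d\|^2+w^Td=-\|d\|^2-\gamma(x-d)^TH_{\hlam}x+O(e\epsilon).
\]
The first two terms on the right form the left side of \eqref{elem} with $H=H'=H_{\hlam}$. Hence, for small $\delta$,
\[
u^Td\le-2\kappa(\|u\|^2+\|d\|^2)+C(e\|\omega\|+e^3)\le-\kappa(\|u\|^2+\|d\|^2)+C\|\omega\|^2.
\]
This gives \eqref{inward}. It also gives $\kappa\|d\|^2\le\|u\|\|d\|+C\|\omega\|^2$, and \eqref{size} follows.
\end{proof}

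\section{Convergence and Detection of Active Constraints}

\subsection{Convergence}

Let $\Omega^*$ be the event that $z^*$ is a limit point of $\{z_k\}$.

\begin{theorem}\label{th:conv}
Suppose that Assumption~\ref{as:data} is satisfied.
\begin{itemize}
\item[(a)] If every point of $\cP$ is regular, then almost surely some limit point of $\{z_k\}$ is a KKT point.
\item[(b)] If Assumption~\ref{as:sol} holds, then almost surely on $\Omega^*$,
\begin{gather}
\|z_k-z^*\|+\|d_k\|+\dist(\lambda_k,\Lambda)+\|\omega_k\|=O(k^{-\nu})\quad\text{for all }\nu<\tfrac12,\label{rate}\\
\omega_k=\frac1k\sum_{i=1}^k\xi_i+O(k^{-2r}).\label{mean}
\end{gather}
\item[(c)] If Assumption~\ref{as:sol} holds and $\phi$ and the $g_i$ are convex, then $\Omega^*$ has probability one.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By \eqref{crude}, Lemma~\ref{lem:feas}, and compactness of $\cP$, there is $\rho$ such that for large $k$ the subproblem is feasible and $\|\lambda_k\|_\infty\le\rho$. Write $g_+$ for the positive part of $g$. From \eqref{qpkkt} we have $q_k^Td_k=-\|d_k\|^2/\gamma+\lambda_k^Tc_k$. Thus
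\begin{align*}
\phi(z_{k+1})&\le\phi(z_k)-\alpha_k\|d_k\|^2/\gamma+\alpha_k\rho\|g_+(z_k)\|_1+o(\alpha_k),\\
\|g_+(z_{k+1})\|_1&\le(1-\alpha_k)\|g_+(z_k)\|_1+o(\alpha_k),
\end{align*}
where the second line uses $c_k+A_k^Td_k\le0$. So $\phi+\rho\|g_+\|_1$ decreases by at least $\alpha_k(\|d_k\|^2/\gamma-o(1))$. This function is bounded on $\cP$ and $\sum\alpha_k=\infty$, so $d_k\to0$ along a subsequence. Taking limits in \eqref{qpkkt} along a further subsequence gives a KKT point.

(b) Let $u_k=z_k-z^*$. If $k$ is large and $\|u_k\|\le\delta$, then \eqref{inward} and \eqref{size} give
\begin{equation}\label{rec}
\|u_{k+1}\|^2\le(1-\kappa\alpha_k)\|u_k\|^2+C\alpha_k\|\omega_k\|^2.
\end{equation}
Eventually $C\|\omega_k\|^2\le\kappa\delta^2$, and the ball $\|u\|\le\delta$ is then invariant. On $\Omega^*$, therefore, \eqref{rec} holds for all large $k$. Since $1/k=o(\alpha_k)$, induction in \eqref{rec}, together with \eqref{size}, shows that
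\begin{equation}\label{transfer}
\omega_k=O(k^{-\nu})\quad\Longrightarrow\quad\|u_k\|+\|d_k\|=O(k^{-\nu}).
\end{equation}
In that case $\theta_k=O(k^{-1}+k^{-1/2-\Delta-\nu})$, so Lemma~\ref{lem:avg} gives $\omega_k=O(k^{-\nu'})$ for each $\nu'<\min(\frac12,\nu+\Delta)$. Starting from \eqref{crude}, finitely many repetitions reach any $\nu<\frac12$. With \eqref{size}, this proves \eqref{rate}.

Taking $\nu>\frac12-\Delta$, we find that $k^{r-a}\|d_k\|=o(1/k)$. Thus $\theta_k=1/(k+1)$ for all large $k$, and from then on $kN_k-\sum_{i\le k}\xi_i$ is constant. Lemma~\ref{lem:avg} now gives \eqref{mean}.

(c) For small $t>0$, the point $\bar z=z^*+t\bar y$ has $g(\bar z)<0$. By convexity every $z\in\cP$ is regular, with $\bar d=\bar z-z$. Also, $z^*$ is the only minimizer and hence the only KKT point. Apply (a).
\end{proof}

\subsection{The Detection Procedure}

The KKT residual that sets the thresholds in \cite{Wri03} cannot be evaluated here, but \eqref{rate} lets us use powers of $k$. Fix $0<\hat\tau<\tau<\frac12$ and define
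\begin{align*}
\cA_k&=\{i\mid (c_k)_i\ge-k^{-\tau}\},\\
\Lambda_k&=\{\lambda\ge0\mid\supp\lambda\subset\cA_k,\ \|q_k+A_k\lambda\|_\infty\le k^{-\tau}\},\\
\cA_k^+&=\{i\mid\lambda_i\ge k^{-\hat\tau}\text{ for some }\lambda\in\Lambda_k\}.
\end{align*}
Computing these sets takes at most $m$ linear programs and no new samples.

\begin{theorem}\label{th:id}
Under Assumptions~\ref{as:data} and~\ref{as:sol}, almost surely on $\Omega^*$, we have $\cA_k^+=\cB_+$ and $\cA_k\setminus\cA_k^+=\cB_0$ for all large $k$.
\end{theorem}
\begin{proof}
By \eqref{rate}, $(q_k,c_k,A_k)=(\nabla\phi(z^*),g(z^*),G)+o(k^{-\tau})$. So for large $k$ we have $\cA_k=\cB$ and $\Lambda\subset\Lambda_k$, and hence $\cB_+\subset\cA_k^+$. Multiplying $q_k+A_k\lambda$ by $\bar y$ shows that the sets $\Lambda_k$ are eventually uniformly bounded. Therefore $\nabla\phi(z^*)+G\lambda=O(k^{-\tau})$ on $\Lambda_k$. By Hoffman's lemma, every $\lambda\in\Lambda_k$ is within $O(k^{-\tau})$ of $\Lambda$. Its components outside $\cB_+$ are thus eventually below $k^{-\hat\tau}$.
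\end{proof}

\section{The Limit Law}\label{sec:law}

\subsection{The Limit Problem}

For $\omega=(p,b,E)$, let $K(b)$ and $\Lambda(b)$ be the solution sets of the dual pair of linear programs
\[
\min\{\nabla\phi(z^*)^Tv\mid G_{\cB}^Tv+b_{\cB}\le0\},\qquad\max\{b^T\lambda\mid\lambda\in\Lambda\}.
\]
Both sets are nonempty because $\Lambda$ is a nonempty polytope. A feasible $v$ and a multiplier $\lambda\in\Lambda$ are both optimal exactly when $G_i^Tv+b_i=0$ on $\supp\lambda$. As in \cite{BonS00,Sha88}, consider
\begin{equation}\label{limit}
\min_{v\in K(b)}\ \max_{\lambda\in\Lambda(b)}\ Q_\lambda(v),\qquad Q_\lambda(v)=(p+E\lambda)^Tv+\tfrac12H_\lambda[v].
\end{equation}
Call $\omega$ \emph{generic} if $\lambda_J$ is the same for all $\lambda\in\Lambda(b)$.

\begin{lemma}\label{lem:limit}
Under Assumptions~\ref{as:data}--\ref{as:strong}, problem \eqref{limit} has a unique solution $U=U(\omega)$, and there is $\lambda^\circ\in\Lambda(b)$ such that
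\begin{equation}\label{saddle}
Q_{\lambda^\circ}(v)\ge Q_\lambda(U)+\tfrac12H_{\lambda^\circ}[v-U]\quad\text{for all }v\in K(b),\ \lambda\in\Lambda(b).
\end{equation}
The generic points form an open set on which $U$ is continuous, and $Z$ is almost surely generic.
\end{lemma}
\begin{proof}
By complementarity and Assumption~\ref{as:strong}(a),
\begin{equation}\label{convex}
H_\lambda[x]\ge\sigma\|x\|^2\quad\text{for }\lambda\in\Lambda(b),\ x\in K(b)-K(b).
\end{equation}
(If $J=\emptyset$, then $b=0$ and $K(b)-K(b)=T$.) Thus $Q_\lambda(v)$ is strongly convex on $K(b)$ and affine in $\lambda$. It has a saddle point $(U,\lambda^\circ)$ with $U$ unique, and \eqref{saddle} follows.

Let $\omega$ be generic and let $\omega'$ be near $\omega$. Vertices of $\Lambda$ outside $\Lambda(b)$ remain suboptimal for $b'$. Those in $\Lambda(b)$ remain tied, because $b'$ vanishes outside $J$. So $\Lambda(b')=\Lambda(b)$, and $\omega'$ is generic. The sets $K(b')$ and $K(b)$ are then given by one linear system with two right-hand sides, so their Hausdorff distance is $O(\|b'-b\|)$. Compare $U(\omega')$ with the point of $K(b')$ nearest to $U(\omega)$. By \eqref{convex}, $U(\omega')$ stays bounded as $\omega'\to\omega$, and each of its limit points solves \eqref{limit}. This proves continuity.

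Finally, a nongeneric $\omega$ has $(\lambda-\lambda')^Tb=0$ for two vertices with $\lambda_J\ne\lambda'_J$. For $\omega=Z$ this has probability zero, by Assumption~\ref{as:strong}(b).
\end{proof}

We now refine Lemma~\ref{lem:robust}. At the scale of the error, the step points toward $z^*+U(\omega)$.

\begin{lemma}\label{lem:blow}
Let Assumptions~\ref{as:data}--\ref{as:strong} hold, let $\omega=(p,b,E)$ be generic, and put $U=U(\omega)$. Suppose that $t_j\downarrow0$, $z^*+u^j\in\cP$, $u^j/t_j\to u$, and $\omega^j/t_j\to\omega$. Let $d^j$ solve $\mathrm{QP}(z^*+u^j,\omega^j)$. Then $d^j/t_j$ is bounded, and each of its limit points $d$ satisfies
\[
(u-U)^Td\le-2\kappa\big(\|u-U\|^2+\|d\|^2\big).
\]
\end{lemma}
\begin{proof}
Take $\lambda^j$, $\hlam^j$, and $s^j$ as in Lemma~\ref{lem:robust}. Boundedness follows from \eqref{size}. After passing to a subsequence, we may assume that $I=\supp\lambda^j$ and $\hat I=\supp\hlam^j\subset I$ are constant, and that
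\[
d^j/t_j\to d,\qquad\hlam^j\to\bar\lambda,\qquad(\lambda^j-\hlam^j)/t_j\to\pi.
\]
The vector $\pi$ is supported in $I$, and $\pi_i\ge0$ for $i\notin\hat I$. Put $w=u+d$, and let
\[
\hat Q_\lambda(v)=Q_\lambda(v)-\tfrac12H_\lambda[v-u]
\]
be the linearization of $Q_\lambda$ at $u$.

By \eqref{exp1}, $G_{\cB}^Tw+b_{\cB}\le0$, with equality on $I$. Hence $w\in K(b)$, and $\hlam^j$ and $\bar\lambda$ lie in $\Lambda(b)$. It follows that $G_i^TU+b_i=0$ on $\hat I$, so
\[
\pi^TG^T(U-w)=\sum_{i\in I\setminus\hat I}\pi_i(G_i^TU+b_i)\le0.
\]
By \eqref{exp2}, $d/\gamma+\nabla Q_{\bar\lambda}(u)+G\pi=0$. Multiplying by $U-w$ gives
\begin{equation}\label{first}
d^T(w-U)/\gamma\le\hat Q_{\bar\lambda}(U)-\hat Q_{\bar\lambda}(w).
\end{equation}

Next we compare $\bar\lambda$ with $\lambda^\circ$. The vector $\mu^j=\lambda^\circ-\hlam^j$ is supported in $\cB$ and satisfies $G\mu^j=0$. By genericity it vanishes on $J$, so the data errors do not contribute to $(\mu^j)^Ts^j$. Since $(\hlam^j)^Ts^j=0$, Taylor expansion gives
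\[
0\ge(\lambda^\circ)^Ts^j=(\mu^j)^Ts^j=(u^j)^T\big(H_{\lambda^\circ}-H_{\hlam^j}\big)\big(\tfrac12u^j+d^j\big)+O(t_j^3).
\]
Divide by $t_j^2$ and take limits. Since $E\lambda^\circ=E\bar\lambda$, the result is $\hat Q_{\lambda^\circ}(w)\le\hat Q_{\bar\lambda}(w)$.

Put $x=w-U$, so that $x-d=u-U$. Combining the last inequality with \eqref{first} and \eqref{saddle}, we obtain
\[
d^Tx/\gamma\le\hat Q_{\bar\lambda}(U)-\hat Q_{\lambda^\circ}(w)\le\tfrac12\big(H_{\lambda^\circ}[d]-H_{\lambda^\circ}[x]-H_{\bar\lambda}[x-d]\big).
\]
Since $(u-U)^Td=d^Tx-\|d\|^2$, the result follows from \eqref{convex} and Lemma~\ref{lem:elem}.
\end{proof}

\subsection{Equivalence with the Sample-Average Solution}

Suppose that $\Omega^*$ has positive probability, and let $P^*$ denote probability conditional on $\Omega^*$. Fix $a'\in(a,1)$ and put $n_k=\lfloor k^{a'}\rfloor$. The steps $\alpha_j$ over $n_k$ iterations preceding $k$ add up to at least a positive power of $k$. The next lemma shows that the data error barely changes in that time.

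\begin{lemma}\label{lem:window}
Under Assumptions~\ref{as:data} and~\ref{as:sol},
\[
\varepsilon_k:=\max_{k-2n_k\le j\le k}\|\sqrt k\,\omega_j-\zeta_k\|\to0\quad\text{in $P^*$-probability.}
\]
\end{lemma}
\begin{proof}
The differences $\xi_i-\xi(z^*,X_i)$ are martingale increments. Their conditional variances tend to zero on $\Omega^*$, because $y_i\to z^*$ there. Given $\epsilon>0$, delete the increments whose conditional variance exceeds $\epsilon$. On $\Omega^*$ this deletes finitely many terms. By Doob's inequality, the maximum norm of the remaining martingale up to time $k$ has second moment at most $4\epsilon k$. Since $\epsilon$ is arbitrary,
\[k^{-1/2}\max_{j\le k}\Big\|\sum_{i\le j}\xi_i-\sqrt j\,\zeta_j\Big\|\to0\quad\text{in $P^*$-probability.}
\]
Doob's inequality also shows that the maximum of $\|\sqrt j\,\zeta_j-\sqrt k\,\zeta_k\|$ over $k-2n_k\le j\le k$ has second moment $O(n_k)=o(k)$. Now use \eqref{mean}, $2r>\frac12$, tightness of $\zeta_k$, and the fact that $j/k\to1$ uniformly on this range.
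\end{proof}

\begin{theorem}\label{th:law}
Let Assumptions~\ref{as:data}--\ref{as:strong} hold, and let $\Omega^*$ have positive probability. Then
\[
\sqrt k\,(z_k-z^*)-U(\zeta_k)\to0\quad\text{and}\quad\sqrt k\,d_k\to0\qquad\text{in $P^*$-probability.}
\]
In particular, $\sqrt k\,(z_k-z^*)$ converges in law under $P^*$ to $U(Z)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:prob}(b), $\zeta_k$ converges in law to $Z$ under $P^*$. Given $\epsilon>0$, Lemma~\ref{lem:limit} provides a compact set $\cZ$ of generic points with $P^*(\zeta_k\in\cZ)\ge1-\epsilon$ for large $k$. For $\delta'\in(0,1]$, consider the event that $\zeta_k\in\cZ$, that $\varepsilon_k\le\delta'$, and that \eqref{size} and \eqref{rec} hold at iterations $k-2n_k,\dots,k$. For large $k$, its $P^*$-probability is at least $1-2\epsilon$. We work on this event and write
\[
v_j=\sqrt k\,(z_j-z^*),\qquad\tilde d_j=\sqrt k\,d_j,\qquad U=U(\zeta_k).
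\]

By \eqref{rec}, $\|v_{j+1}\|^2\le(1-\kappa\alpha_j)\|v_j\|^2+C\alpha_j$, where $C$ depends on $\cZ$ but not on $\delta'$. At $j=k-2n_k$ we have $\|v_j\|^2\le D^2k$. Over the next $n_k$ iterations, this initial term is multiplied by at most $\exp(-\kappa n_kk^{-a})$. With \eqref{size}, we conclude that for large $k$,
\[
\|v_j\|\le R\quad\text{and}\quad\|\tilde d_j\|\le R\qquad(k-n_k\le j\le k),
\]
where $R$ does not depend on $\delta'$.

Let $\epsilon'>0$. If $\delta'$ is small enough and $k$ is large enough, then for the same $j$,
\begin{equation}\label{unif}
(v_j-U)^T\tilde d_j\le-2\kappa\big(\|v_j-U\|^2+\|\tilde d_j\|^2\big)+\epsilon'.
\end{equation}
Otherwise there would be a sequence of violations with $\delta'\to0$ and $k\to\infty$. Along a subsequence, $v_j$, $\tilde d_j$, and $\zeta_k\in\cZ$ would converge. This contradicts Lemma~\ref{lem:blow} and the continuity of $U$ on $\cZ$.

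Since $v_{j+1}=v_j+\alpha_j\tilde d_j$, inequality \eqref{unif} gives
\[
\|v_{j+1}-U\|^2\le(1-4\kappa\alpha_j)\|v_j-U\|^2+\alpha_j(2\epsilon'+\alpha_jR^2).
\]
Applying this over the last $n_k$ iterations yields $\|v_k-U\|^2\le\epsilon'/(2\kappa)+o(1)$. Then \eqref{unif} at $j=k$ gives $2\kappa\|\tilde d_k\|^2\le\epsilon'+R\|v_k-U\|$. As $\epsilon$ and $\epsilon'$ are arbitrary, both limits follow. The continuous mapping theorem gives the last claim.
\end{proof}

We can now compare the two methods on the same samples. The sample-average problem is the version of \eqref{nlp} whose first-order data at $z$ are $F(z)+k^{-1}\sum_{i\le k}\xi(z,X_i)$.

\begin{corollary}\label{co:saa}
In Theorem~\ref{th:law}, suppose also that $\xi(\cdot,X)$ is Lipschitz near $z^*$ with a square-integrable constant. If KKT points $\tilde z_k$ of the sample-average problems converge in probability to $z^*$, then $\sqrt k\,(z_k-\tilde z_k)\to0$ in $P^*$-probability.
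\end{corollary}
\begin{proof}
Let $\tilde\omega_k=k^{-1}\sum_{i\le k}\xi(\tilde z_k,X_i)$. By Theorem~\ref{th:prob}(c), $\sqrt k\,\tilde\omega_k-\zeta_k\to0$ in probability. The solution of $\mathrm{QP}(\tilde z_k,\tilde\omega_k)$ is $d=0$, so $\sqrt k\,(\tilde z_k-z^*)$ is tight by \eqref{inward}. The argument for \eqref{unif}, with a zero step, shows that $\sqrt k\,(\tilde z_k-z^*)-U(\zeta_k)\to0$ in probability.
\end{proof}

\subsection{General Convex Constraints and Regularizers}

For a strongly convex objective, the constraints need no structure at all. Let $\Theta$ be a proper closed convex function with bounded domain, such as the indicator of a compact convex set of matrices. Define
\[
S(p)=\arg\min_z\ \phi(z)+p^Tz+\Theta(z),\qquad z^*=S(0).
\]

\begin{theorem}\label{th:prox}
Let $\phi$ and the samples of $F=\nabla\phi$ be as in Assumptions~\ref{as:data} and~\ref{as:sol}(c). Suppose that $\sigma I\preceq\nabla^2\phi\preceq LI$ on $\operatorname{dom}\Theta$, with $\sigma>0$, and that $\gamma\le1/L$. Run Algorithm aSQP from $z_1\in\operatorname{dom}\Theta$ with $d_k=\operatorname{prox}_{\gamma\Theta}(z_k-\gamma q_k)-z_k$. Then $z_k\to z^*$ almost surely, and
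\[
\sqrt k\,\big\|z_k-S(\zeta_k/\sqrt k)\big\|\to0\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
The proximal map is nonexpansive, and $z-\gamma\nabla\phi(z)$ is $(1-\gamma\sigma)$-Lipschitz on $\operatorname{dom}\Theta$. So for every $p$,
\[
\|z_j+d_j-S(p)\|\le(1-\gamma\sigma)\|z_j-S(p)\|+\gamma\|\omega_j-p\|,
\]
and therefore
\begin{equation}\label{proxrec}
\|z_{j+1}-S(p)\|\le(1-\gamma\sigma\alpha_j)\|z_j-S(p)\|+\gamma\alpha_j\|\omega_j-p\|.
\end{equation}
With $p=0$, these inequalities imply \eqref{transfer}. The proofs of Lemma~\ref{lem:avg}, \eqref{mean}, and Lemma~\ref{lem:window} use the subproblem only through \eqref{transfer} and the boundedness of $z_k$ and $d_k$. Hence $z_k\to z^*$ almost surely, and $\varepsilon_k\to0$ in probability. Apply \eqref{proxrec} with $p=\zeta_k/\sqrt k$ over the last $n_k$ iterations to get
\[
\sqrt k\,\|z_k-S(p)\|\le C\sqrt k\exp(-\gamma\sigma n_kk^{-a})+\varepsilon_k/\sigma.\qedhere
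\]
\end{proof}

\section{Asymptotic Optimality}\label{sec:opt}

\subsection{Exact Constraints}

Let $J=\emptyset$. Suppose that $\phi(z)=\Ex f(z,X)$, where $f(\cdot,X)$ is continuously differentiable, and that the samples are $\nabla_zf(y,X_k)$. Let $\cX$ be the space of bounded measurable functions $\chi$ with $\Ex\chi(X)=0$. Under the perturbed law $P_{\chi,k}=(1+\chi/\sqrt k)P$, the objective is
\[
\phi+k^{-1/2}\phi^\chi,\qquad\phi^\chi(z)=\Ex[\chi(X)f(z,X)].
\]
We assume that these expectations may be differentiated under the integral sign. Then $\nabla\phi^\chi(z)=\Ex[\chi(X)\xi(z,X)]$ is locally bounded and continuous at $z^*$. Write $h_\chi=\nabla\phi^\chi(z^*)$.

An \emph{estimator} is any measurable function $(\hat z_k,\hlam_k)$ of $X_1,\dots,X_k$ with $\hat z_k$ in a fixed small closed ball $\cN$ about $z^*$. It may store all samples, and it may depend on $f$ and $P$. We use two measures of error. The first is the KKT residual of \cite{Wri03} for the perturbed problem,
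\[
\eta_{\chi,k}(z,\lambda)=\big\|\big(\cL_z(z,\lambda)+k^{-1/2}\nabla\phi^\chi(z),\ \min(\lambda,-g(z))\big)\big\|.
\]
The second is the penalized objective gap. Fix $\rho>\max_{\lambda\in\Lambda}\|\lambda\|_\infty$, and set
\[
\Phi=\phi+\rho\|g_+\|_1,\qquad\Phi_{\chi,k}=\Phi+k^{-1/2}\phi^\chi,\qquad R_{\chi,k}(z)=\Phi_{\chi,k}(z)-\min_{\cN}\Phi_{\chi,k}.
\]
For a continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$, the local asymptotic risk of a family of errors $Y_{\chi,k}\ge0$ is
\[
\cR_\ell(Y)=\sup_{M>0}\ \sup_{\text{finite }\cX_0\subset\cX}\ \liminf_{k\to\infty}\ \max_{\chi\in\cX_0}\ \Ex_{\chi,k}\,\ell\big(\min(M,Y_{\chi,k})\big).
\]
Here $\Ex_{\chi,k}$ refers to $k$ independent samples from $P_{\chi,k}$.

Let $H_\lambda^\dagger=V(V^TH_\lambda V)^{-1}V^T$, where the columns of $V$ form a basis of $T$; it is zero if $T=\{0\}$. Put $\Gamma(v)=\frac12\max_{\lambda\in\Lambda}H_\lambda[v]$. Let $\Lambda_e$ be the set of vertices $\lambda$ of $\Lambda$ for which the closed cone
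\[
K_\lambda=\{v\in K\mid\tfrac12H_\lambda[v]=\Gamma(v)\}
\]
has nonempty interior in $T$. The cones of the other vertices are nowhere dense in $K$. Hence the cones $K_\lambda$, $\lambda\in\Lambda_e$, cover $K$.

\begin{theorem}\label{th:opt}
In this setting, let Assumptions~\ref{as:data}--\ref{as:strong} hold, let $\Omega^*$ have probability one, let $\Sigma$ be nonsingular, and let $\cN$ be small enough. Take as output of Algorithm aSQP the multiplier $\lambda_k$ and the point $z_k+d_k$, projected onto $\cN$.
\begin{itemize}
\item[(a)] Every estimator has $\cR_\ell(\sqrt k\,\eta)\ge\Ex\,\ell(\|Z\|)$. Algorithm aSQP attains equality.
\item[(b)] Every estimator has
\[
\cR_\ell(kR)\ge\max_{\lambda\in\Lambda_e}\Ex\,\ell\big(\tfrac12Z^TH_\lambda^\dagger Z\big).
\]
Algorithm aSQP attains equality if $H_\lambda^\dagger$ is the same for all $\lambda\in\Lambda$, and in particular if the multiplier is unique or the constraints are affine. In every case, its risk for $\ell(t)=t$ is at most twice the bound.
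\end{itemize}
\end{theorem}

The projection only keeps the gap nonnegative, and it acts with probability tending to zero. At a nondegenerate solution, $U(Z)=-H_\lambda^\dagger Z$ is the optimal Gaussian law of \cite{DavDJ24,DucR21}. In general, the subspace $T$ in (b) is determined by the strongly active constraints alone.

The proof needs a second-order expansion of the gap. Define
\[
\psi(h)=-\min_{v\in K}\big(\Gamma(v)+h^Tv\big),
\]
and note that the minimizer is $U(h)$.

\begin{lemma}\label{lem:gap}
In the setting of Theorem~\ref{th:opt}, fix $\chi$ and put $h=h_\chi$. Then $kR_{\chi,k}(z^*)\to\psi(h)$. Suppose that $z^*+v_k/\sqrt k\in\cN$, and that $Y_k=kR_{\chi,k}(z^*+v_k/\sqrt k)$ is bounded along a subsequence. Then so is $v_k$, and along any further subsequence with $v_k\to v$,
\[
v\in K\quad\text{and}\quad\liminf Y_k\ge\Gamma(v)+h^Tv+\psi(h).
\]
\end{lemma}
\begin{proof}
We have $\Phi\ge\cL(\cdot,\lambda)$ for each $\lambda\in\Lambda$. For a multiplier with support $\cB_+$, the difference is at least a positive multiple of $\|g_{\cB_+}\|_1+\|(g_{\cB_0})_+\|_1$. Taylor expansion and Hoffman's lemma give, for some $c'>0$,
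\begin{equation}\label{lowerphi}
\Phi(z^*+u)-\Phi(z^*)\ge\max\big\{\Gamma(u)-C\|u\|^3,\ c'\dist(u,K)-C\|u\|^2\big\}.
\end{equation}
Use the first term when $\dist(u,K)/\|u\|$ is small, and the second otherwise. This shows that the left side is at least $c''\|u\|^2$ on $\cN$, for some $c''>0$.

Let $\Psi_k(v)=k[\Phi_{\chi,k}(z^*+v/\sqrt k)-\Phi_{\chi,k}(z^*)]$. Since $\phi^\chi$ is Lipschitz on $\cN$, we have $\Psi_k(v)\ge c''\|v\|^2-C\|v\|$. So if $\Psi_k(v_k)$ is bounded above, then $v_k$ is bounded. If also $v_k\to v$, then \eqref{lowerphi} gives $v\in K$ and $\liminf\Psi_k(v_k)\ge\Gamma(v)+h^Tv$.

Conversely, for $v\in K$, let $w$ minimize $\nabla\phi(z^*)^Tw$ subject to $G_i^Tw+v^T\nabla^2g_i(z^*)v\le0$ for $i\in\cB$. The dual feasible set is $\Lambda$, so
\[
\nabla\phi(z^*)^Tw+v^T\nabla^2\phi(z^*)v=2\Gamma(v).
\]
Hence $\Psi_k(v+w/(2\sqrt k))\to\Gamma(v)+h^Tv$. The two bounds show that $kR_{\chi,k}(z^*)=-\min\Psi_k\to\psi(h)$, and the remaining claims follow.
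\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
\emph{Upper bounds.} Fix $\chi$, and put $h=h_\chi$ and $\hat z_k=z_k+d_k$. By Theorem~\ref{th:lecam}(a), the limits in probability in Lemma~\ref{lem:window} and Theorem~\ref{th:law} remain valid under $P_{\chi,k}$, and $\zeta_k$ converges in law to $h+Z$. From \eqref{qpkkt}, with probability tending to one,
\[
\cL_z(\hat z_k,\lambda_k)=-\omega_k+O(\|d_k\|),\qquad\min(\lambda_k,-g(\hat z_k))=O(\|d_k\|).
\]
Thus $\sqrt k\,\eta_{\chi,k}(\hat z_k,\lambda_k)=\|h-\zeta_k\|+o_P(1)$ converges in law to $\|Z\|$. This gives the upper bound in (a).

Take $s$ and $\hlam$ from Lemma~\ref{lem:robust}. Since $g(\hat z_k)=s+O(\|d_k\|^2)$, $s\le0$, and $\hlam^Ts=0$,
\[
\Phi(\hat z_k)=\cL(\hat z_k,\hlam)+O(\|d_k\|^2)\le\Phi(z^*)+\Gamma(\hat z_k-z^*)+o_P(1/k).
\]
By Lemma~\ref{lem:gap}, $kR_{\chi,k}(\hat z_k)\le\Gamma(U(\zeta_k))+h^TU(\zeta_k)+\psi(h)+o_P(1)$. The right side converges in law to
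\[
Y=\psi(h)-\psi(h+Z)-Z^TU(h+Z).
\]

On $K$, the maximum defining $\Gamma$ may be taken over $\operatorname{conv}\Lambda_e$. So for each $x\in\R^n$ there is a saddle multiplier $\lambda(x)\in\operatorname{conv}\Lambda_e$ such that
\[
\Gamma(v)+x^Tv\ge-\psi(x)+\tfrac12H_{\lambda(x)}[v-U(x)]\qquad(v\in K).
\]
Add $y^Tv$ to both sides, and minimize the right side over $v\in T$. This gives
\begin{equation}\label{parab}
\psi(x+y)\le\psi(x)-U(x)^Ty+\tfrac12y^TH_{\lambda(x)}^\dagger y\quad\text{for all }y.
\end{equation}
If $H_\lambda^\dagger$ does not depend on $\lambda$, take $x=h+Z$ and $y=-Z$ to get $Y\le\frac12Z^TH_\lambda^\dagger Z$, as required.

In general, $\psi$ is convex and $\|H_\lambda^\dagger\|\le1/\sigma$. So \eqref{parab} shows that $\nabla\psi=-U$ is Lipschitz, with $\nabla^2\psi(x)\preceq H_{\lambda(x)}^\dagger$ almost everywhere. Jensen's inequality and Gaussian integration by parts give
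\[
\Ex Y\le\Ex\,Z^T\nabla\psi(h+Z)=\Ex\tr\big(\Sigma\nabla^2\psi(h+Z)\big)\le\max_{\lambda\in\Lambda_e}\tr(\Sigma H_\lambda^\dagger).
\]
The last step uses convexity of $\lambda\mapsto\tr(\Sigma H_\lambda^\dagger)$. The right side is twice the bound in (b) for $\ell(t)=t$.

\emph{Lower bound in (a).} Choose $\cN$ so that it contains no other KKT point, and so that on $\cN$ we have $\nabla g_i^T\bar y<0$ for $i\in\cB$ and $g_i<0$ for $i\notin\cB$. Fix $\chi$ and $M$, and consider any sequence of points $(z,\lambda)\in\cN\times\R^m$ with $\sqrt k\,\eta_{\chi,k}(z,\lambda)\le M$. The negative parts of $\lambda$ tend to zero, as do its components outside $\cB$. Multiplying $\cL_z$ by $\bar y$ then shows that $\lambda$ is bounded. Every limit point is therefore a KKT pair, so $z\to z^*$ and $\nabla\phi^\chi(z)\to h_\chi$.

Given an estimator, put $\hat h_k=-\sqrt k\,\cL_z(\hat z_k,\hlam_k)$. We have shown that, uniformly in the samples,
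\[
\sqrt k\,\eta_{\chi,k}(\hat z_k,\hlam_k)\ge\min\big(M,\|\hat h_k-h_\chi\|\big)-o(1).
\]
Apply Theorem~\ref{th:lecam}(b) with $\chi_0=0$, and let $\epsilon\to0$ and $M\to\infty$.

\emph{Lower bound in (b).} Fix $\lambda\in\Lambda_e$, $M$, and $\epsilon$. Let $\cX_0$ be the finite set that Theorem~\ref{th:lecam}(b) provides for the loss $x\mapsto\ell(\min(M,\frac12x^TH_\lambda^\dagger x))$. Take $v_0$ in the interior of $K_\lambda$ relative to $T$, scaled so that
\[
v_\chi:=v_0-H_\lambda^\dagger h_\chi\in K_\lambda\quad\text{for all }\chi\in\cX_0.
\]
Since $\Sigma$ is nonsingular, the map $\chi\mapsto h_\chi$ is onto $\R^n$. Choose $\chi_0$ with $h_{\chi_0}=-H_\lambda v_0$.

For $\chi\in\cX_0$ and $h=h_{\chi_0+\chi}$, we have $v_\chi=-H_\lambda^\dagger h$. So for $v\in K$,
\[
\Gamma(v)+h^Tv\ge\tfrac12H_\lambda[v]+h^Tv=\tfrac12H_\lambda[v-v_\chi]-\tfrac12H_\lambda[v_\chi],
\]
with equality at $v=v_\chi$. Thus $\Gamma(v)+h^Tv+\psi(h)\ge\frac12H_\lambda[v-v_\chi]$.

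Let $\hat v_k$ be the orthogonal projection of $\sqrt k\,(\hat z_k-z^*)$ onto $T$, and put $\hat h_k=H_\lambda(v_0-\hat v_k)$. Then $\hat v_k-v_\chi=-H_\lambda^\dagger(\hat h_k-h_\chi)$. By Lemma~\ref{lem:gap}, uniformly in the samples,
\[
kR_{\chi_0+\chi,k}(\hat z_k)\ge\min\big(M,\ \tfrac12(\hat h_k-h_\chi)^TH_\lambda^\dagger(\hat h_k-h_\chi)\big)-o(1).
\]
Apply Theorem~\ref{th:lecam}(b), and let $\epsilon\to0$ and $M\to\infty$.
\end{proof}

\subsection{Sampled Constraints}

When constraints are sampled and multipliers are not unique, the local minimax error at the scale $k^{-1/2}$ can be infinite. Let $X$ be Gaussian with mean $(\mu_1,\mu_2)$ and identity covariance, and consider, inside a large box,
\[
\min_{x,t}\ t+\tfrac12x^2\quad\text{subject to}\quad\pm(\mu_1x+\mu_2)-t\le0.
\]
At $\mu=0$, Assumptions~\ref{as:data}--\ref{as:strong} hold with $\sigma=L=1$ and $\gamma\le1$, so Theorem~\ref{th:law} applies. Now take $\mu_2=\pm k^{-1/2}$ and $0<\mu_1\le k^{-1/4}$. The solution has $x=\mp\mu_1$, while the two laws of $k$ samples have Kullback--Leibler divergence $2$. Under one of them, therefore, any estimator errs by at least $\mu_1$ with probability bounded away from zero. Taking $\mu_1=Mk^{-1/2}$ with $M$ arbitrary proves the claim. Taking $\mu_1=k^{-1/4}$ shows that no estimator has error $o_P(k^{-1/4})$ uniformly near this problem. So the rate in Theorem~\ref{th:law} cannot be made uniform, by this method or any other.

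\section{Summary and Open Questions}

Under the stated second-order, noise, and step conditions, degeneracy does not force a stochastic method to store its samples or to estimate Hessians. Averaging the data at extrapolated points is enough to separate strongly from weakly active constraints, and to reproduce the sample-average solution up to $o_P(k^{-1/2})$.

Several questions remain. We have not determined the exact minimax constant for the objective gap when $H_\lambda^\dagger$ varies over $\Lambda$, and we do not claim minimax optimality for the Euclidean error at degenerate solutions. It would be useful to remove the bound on $\gamma$, to sample only at feasible points, and to include equality constraints. Finite-sample bounds and the practical behavior of the method also remain to be studied.

\appendix
\section{Results Quoted from Probability and Statistics}

\begin{theorem}\label{th:prob}\
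\begin{itemize}
\item[(a)] (Robbins and Siegmund~\cite{RobS71}.) Let $W_k$ and $e_k$ be nonnegative and adapted to a filtration $\mathcal F_k$, with $\Ex[W_{k+1}\mid\mathcal F_k]\le W_k+e_k$. Then $W_k$ has a finite limit almost surely on the event $\sum e_k<\infty$.
\item[(b)] (R\'enyi~\cite{Ren58}.) The central limit theorem for independent, identically distributed, square-integrable vectors remains valid, with the same limit, conditionally on any fixed event of positive probability.
\item[(c)] (\cite[Example~19.7, Lemma~19.24]{vdV98}.) Let $\xi(\cdot,X)$ have mean zero, be square-integrable at $z^*$, and be Lipschitz near $z^*$ with a square-integrable constant. If $\tilde z_k\to z^*$ in probability, then $k^{-1/2}\sum_{i\le k}(\xi(\tilde z_k,X_i)-\xi(z^*,X_i))\to0$ in probability.
\end{itemize}
\end{theorem}

The next theorem states the H\'ajek--Le Cam results that we use, in the notation of Section~\ref{sec:opt}; see \cite{LeCY00} and \cite[Chapters~6, 8, 9, and 25]{vdV98}.

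\begin{theorem}\label{th:lecam}\
\begin{itemize}
\item[(a)] Let $\chi\in\cX$. Functions of $X_1,\dots,X_k$ that tend to zero in probability under $P$ also do so under $P_{\chi,k}$. Under $P_{\chi,k}$, $\zeta_k$ converges in law to $Z+h_\chi$.
\item[(b)] Let $l:\R^n\to[0,\infty)$ be bounded and uniformly continuous, with convex sublevel sets that are symmetric about the origin. For each $\epsilon>0$ there is a finite set $\cX_0\subset\cX$ such that, for every $\chi_0\in\cX$ and all measurable $\hat h_k(X_1,\dots,X_k)$,
\[
\liminf_{k\to\infty}\ \max_{\chi\in\cX_0}\ \Ex_{\chi_0+\chi,k}\,l(\hat h_k-h_\chi)\ge\Ex\,l(Z)-\epsilon.
\]
\end{itemize}
\end{theorem}

Part (b) is often stated with $\chi_0=0$ and a supremum over $\cX_0$. The standard proof gives the form above. For every $\chi_0$, the experiments indexed by $\chi$ converge to the same Gaussian shift experiment. In that experiment, some finitely supported prior has Bayes risk at least $\Ex\,l(Z)-\epsilon$, and $\cX_0$ is its support.

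\end{document}
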